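\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sep}{sep}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{Round First, Merge Later:\\ A Short Proof for Clustering with Stochastic Pairwise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic pairwise constraints limit the expected number of pairs that a randomized clustering separates within each of several given sets of pairs. Brubach, Chakrabarti, Dickerson, Srinivasan and Tsepenekas showed that, if these limits may be doubled, a $\rho$-approximation for ordinary clustering yields a $(\rho+1)$-approximation for the center objective and a $(\rho+2)$-approximation for supplier, median and means. We give a short proof of their theorem, including the rounding lemma that they import. We round one linear program that ignores the restriction on which locations may be opened, and only afterwards merge the resulting clusters into those of an ordinary solution. Merging separates no pair, so no fractional solution has to be moved between sets of locations, and one chain of two inequalities covers all four objectives. Their results for unrestricted locations and for $k$-center with the centroid constraint follow in a few more lines.
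\end{abstract}

\section{Introduction}

A metric clustering algorithm opens some locations and sends every point to one of them, trying to keep the distances small. Brubach et al.~\cite{BCDST} add the requirement that specified pairs of points be unlikely to end up apart. A solution then has two things to respect: a restriction on the open locations, such as a bound on their number, and the pairwise constraints.

The proof in \cite{BCDST} deals with the locations first. It must then show that the pairwise constraints can still be met cheaply on locations that were chosen without regard to them, and this takes up most of its length. We deal with the pairs first, while every location is still available. The restriction on locations can then be enforced by merging clusters, which does no harm to any pair.

\subsection{Formal Problem Definitions}

We use the model of \cite{BCDST}. The input has finite sets $\C$ of points and $\F$ of locations, a metric $d$ on $\C\cup\F$, and a family $\LL\subseteq 2^{\F}$ of sets that may be opened. That paper considers $\LL=2^\F$ and cardinality, knapsack and matroid restrictions; here $\LL$ can be any family with a nonempty member. The input also lists sets of pairs $P_q\subseteq\binom{\C}{2}$ with tolerances $\psi_q\in[0,1]$. All input numbers are rational.

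A solution is a set $S\in\LL$ together with a random assignment $\phi:\C\to S$. Two kinds of constraints may be placed on it.
\begin{itemize}
\item \emph{Stochastic Pairwise Constraints} (SPC): for every $q$,
\[
\sep_q(\phi):=\sum_{\{j,j'\}\in P_q}\Pr[\phi(j)\ne\phi(j')]\le\psi_q|P_q|.
\]
\item \emph{Centroid Constraint} (CC), used only for Theorem~\ref{thm:cc}: $\C=\F$, and with probability one $\phi(j)=j$ for all $j\in S$.
\end{itemize}

All the objectives are norms. For a bounded random vector $u=(u_j)_{j\in\C}$ and $p\in\{1,2\}$, let $\|u\|=(\sum_j\E|u_j|^p)^{1/p}$. For $p=\infty$, let $\|u\|$ be the least $r$ such that $\max_j|u_j|\le r$ with probability one. This is the $L^p$ norm on the product of $\C$ with the probability space, so it is monotone on nonnegative vectors and obeys the triangle inequality. Writing $d(v,S)=\min_{s\in S}d(v,s)$, define
\[
\cost(\phi)=\big\|\big(d(j,\phi(j))\big)_{j\in\C}\big\|,\qquad
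\cost(S)=\big\|\big(d(j,S)\big)_{j\in\C}\big\|.
\]
The objective $\cost(\phi)$ is called \textbf{median} for $p=1$, \textbf{means} for $p=2$, \textbf{supplier} for $p=\infty$, and \textbf{center} for $p=\infty$ with $\C=\F$. Put $\alpha=1$ for center and $\alpha=2$ for the other three.

Let $\tau^*$ be the least cost of a solution that satisfies the SPCs. The \emph{vanilla} problem is to minimize $\cost(S)$ over $S\in\LL$. Its optimum is at most $\tau^*$, since $\cost(S)\le\cost(\phi)$ whenever $\phi$ maps into $S$.

\subsection{Motivation}

As explained in \cite{BCDST}, SPCs express individual fairness, the preservation of communities, and must-link information in semi-supervised learning. One theorem provides the guarantees for all of these applications, so it is useful to have a proof that can be checked at a glance. The proof below also keeps the two losses apart. The factor $2$ in the constraints arises without any use of the triangle inequality, and the loss in the objective arises without any reference to the pairs.

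\subsection{Our Contribution}

Section~\ref{sec:main} gives a new proof of the main theorem of \cite{BCDST}.

\begin{theorem}[{\cite[Theorem 1]{BCDST}}]\label{thm:main}
Suppose the vanilla problem has a polynomial-time $\rho$-approximation. Then in polynomial time one can find a set $S\in\LL$ and a polynomial-time sampler for a random assignment $\phi:\C\to S$, such that $\sep_q(\phi)\le2\psi_q|P_q|$ for all $q$ and $\cost(\phi)\le(\alpha+\rho)\tau^*$. That is:
\begin{enumerate}
\item for center $(\alpha=1)$ and supplier $(\alpha=2)$, every $j\in\C$ has $d(j,\phi(j))\le(\alpha+\rho)\tau^*$ with probability one;
\item for median $(p=1)$ and means $(p=2)$, $\big(\sum_j\E[d(j,\phi(j))^p]\big)^{1/p}\le(2+\rho)\tau^*$.
\end{enumerate}
\end{theorem}

The original proof sets up a linear program (LP) on the vanilla locations. To exhibit a good solution of it, the proof partitions the optimal locations among the vanilla ones and adds up the optimal assignment probabilities within each part. It checks that the pairwise constraints survive this aggregation, and then bounds the cost of the aggregated vector, once for the radius objectives and once for the sum objectives. Finally it invokes a rounding theorem of Kleinberg and Tardos~\cite{KT}.

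Our LP is written on all of $\F$, where the optimal probabilities are feasible as they stand. The partition, the aggregated vector, and the feasibility and cost calculations for that vector are therefore not needed. The price is a larger LP, still of polynomial size. We prove the rounding lemma in full. The only outside facts we use are the triangle inequality for $L^p$ norms and the fact that a rational LP can be solved exactly in polynomial time~\cite{Schrijver}.

Two further results of \cite{BCDST} are obtained there by reopening the main proof. Here they are short consequences of the construction.

\begin{theorem}[{\cite[Theorem 2]{BCDST}}]\label{thm:free}
If $\LL=2^\F$, Theorem~\ref{thm:main} holds with $\cost(\phi)\le\tau^*$.
\end{theorem}

\begin{theorem}[{cf.\ \cite[Theorem 4]{BCDST}}]\label{thm:cc}
For the center objective with $\LL=\{S:|S|\le k\}$, Theorem~\ref{thm:main} holds with $\cost(\phi)\le3\tau^*$ and with $\phi$ satisfying the CC.
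\end{theorem}

In \cite{BCDST} the last bound is stated against the optimum under both the SPCs and the CC, which is at least $\tau^*$.

As in \cite{BCDST}, the sampler in the main text runs in expected polynomial time. Appendix~\ref{app} shows that worst-case polynomial time is possible with fair coins and with no loss in any of these theorems. It also shows that our argument certifies the original algorithm.

\subsection{Further Related Work}

The ingredients of the proof are known, and what we contribute is their arrangement. Satisfying a constraint with many clusters and merging afterwards is the idea behind the fairlets of Chierichetti et al.~\cite{CKLV}. The closest version is that of Arutyunova and Schmidt~\cite{AS}, who apply the nesting technique of Lin et al.~\cite{LNRW} to deterministic constraints that are preserved by merging. The nearest-location estimate \eqref{eq:merge} is standard. It appears in Bercea et al.~\cite[Lemma 7]{Bercea} and, with the norm argument, in Bera et al.~\cite[Claim 6]{Bera}.

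Both \cite{Bercea} and \cite{Bera} round only after passing to the vanilla locations, and \cite{BCDST} follows this pattern. For their group fairness constraints that order is natural, because rounding leaves an additive error in each cluster and such errors can accumulate under merging. For SPCs the error is measured per pair, so the order can be reversed. Anderson et al.~\cite{ABDL} use an assignment program and an aggregation argument close to those of \cite{BCDST}, but they constrain only the marginal distributions of the points. We know of no earlier simplification of the proof of Theorem~\ref{thm:main}.

\subsection{A Rounding Subroutine}

A \emph{fractional assignment} is a nonnegative array $x=(x_{i,j})_{i\in\F,j\in\C}$ with $\sum_i x_{i,j}=1$ for every $j$. A random assignment $\sigma$ has \emph{marginals} $x$ if $\Pr[\sigma(j)=i]=x_{i,j}$ for all $i,j$.

The following lemma is due to Kleinberg and Tardos~\cite{KT}. The proof is the correlated sampling argument of Broder~\cite{Broder} and Holenstein~\cite{Hol}; see also \cite{BGHKRS}.

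\begin{lemma}\label{lem:round}
Given a rational fractional assignment $x$, one can sample in expected polynomial time an assignment $\sigma:\C\to\F$ with marginals $x$ such that, for all $j,j'\in\C$,
\begin{equation}\label{eq:round}
\Pr[\sigma(j)\ne\sigma(j')]\le\sum_{i\in\F}|x_{i,j}-x_{i,j'}|.
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be the least common denominator of the entries of $x$. Call the elements of $\F\times\{1,\dots,N\}$ \emph{tickets}, and let point $j$ hold the $N$ tickets $B_j=\{(i,t):t\le Nx_{i,j}\}$. Draw tickets independently and uniformly, and let $\sigma(j)$ be the location on the first drawn ticket that $j$ holds.

The first draw to land in a given nonempty set is uniform on that set. Applied to $B_j$, this gives the marginals. Points $j$ and $j'$ can be separated only if the first draw in $B_j\cup B_{j'}$ is held by just one of them, and this has probability
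\[
\frac{|B_j\triangle B_{j'}|}{|B_j\cup B_{j'}|}\le\frac{|B_j\triangle B_{j'}|}{N}=\sum_i|x_{i,j}-x_{i,j'}|.
\]
Each point waits $|\F|$ draws in expectation, so at most $|\C||\F|$ draws are needed in expectation. A ticket has polynomially many bits, and testing whether $j$ holds it takes one comparison.
\end{proof}

\section{Approximating Clustering Problems with SPCs by Rounding and Merging}\label{sec:main}

The cost of a random assignment depends only on its marginals $x$. It equals
\[
\cost(x):=\Big(\sum_{i,j}x_{i,j}\,d(i,j)^p\Big)^{1/p}\ \text{ if }p<\infty,\qquad
\cost(x):=\max\{d(i,j):x_{i,j}>0\}\ \text{ if }p=\infty.
\]
We minimize $\cost(x)$ over the fractional assignments that satisfy
\begin{equation}\label{eq:lp}
\sum_{\{j,j'\}\in P_q}\ \sum_{i\in\F}|x_{i,j}-x_{i,j'}|\le2\psi_q|P_q|\qquad\text{for all }q.
\end{equation}
This takes polynomial time. The constraints become linear when each term $|a|$ is replaced by a new variable $z$ with $z\ge a$ and $z\ge-a$. For $p<\infty$, the function $\cost(x)^p$ is linear. For $p=\infty$, we try each point--location distance $R$, and keep the least one for which the constraints are feasible with $x_{i,j}=0$ whenever $d(i,j)>R$.

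Algorithm~\ref{alg} rounds the minimizer and merges the resulting clusters into a given set $S$. Only its last line uses $S$.

\begin{algorithm}[ht]
$x\gets$ a fractional assignment of minimum cost subject to \eqref{eq:lp}\;
$\sigma\gets$ the random assignment $\C\to\F$ that Lemma~\ref{lem:round} produces from $x$\;
$\phi\gets\kappa\circ\sigma$, where $\kappa(i)$ is a fixed location of $S$ nearest to $i$\;
\caption{Round, then merge into $S$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:any}
For every nonempty $S\subseteq\F$, Algorithm~\ref{alg} gives $\sep_q(\phi)\le2\psi_q|P_q|$ for all $q$, and $\cost(\phi)\le\alpha\tau^*+\cost(S)$.
\end{theorem}

\begin{proof}
\textbf{Rounding:} Let $\phi^*$ be the random assignment of an optimal solution, let $I_{i,j}$ be the indicator of the event $\phi^*(j)=i$, and let $x^*_{i,j}=\E I_{i,j}$. For all $j,j'$,
\[
\sum_i|x^*_{i,j}-x^*_{i,j'}|\le\E\sum_i|I_{i,j}-I_{i,j'}|=2\Pr[\phi^*(j)\ne\phi^*(j')].
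\]
Summing over $P_q$ shows that $x^*$ satisfies \eqref{eq:lp}, so $\cost(x)\le\cost(x^*)=\tau^*$. Lemma~\ref{lem:round} and \eqref{eq:lp} now give
\begin{equation}\label{eq:sigma}
\cost(\sigma)\le\cost(x)\le\tau^*\qquad\text{and}\qquad\sep_q(\sigma)\le2\psi_q|P_q|\ \text{ for all }q.
\end{equation}

\textbf{Merging:} If $\sigma(j)=\sigma(j')$ then $\phi(j)=\phi(j')$, so $\sep_q(\phi)\le\sep_q(\sigma)$. For every point $j$ and every outcome of $\sigma$, two uses of the triangle inequality give
\begin{equation}\label{eq:merge}
d(j,\phi(j))\ \le\ d(j,\sigma(j))+d(\sigma(j),S)\ \le\ 2d(j,\sigma(j))+d(j,S).
\end{equation}
Taking norms yields $\cost(\phi)\le2\cost(\sigma)+\cost(S)$. For center, $\sigma(j)$ is itself a point of $\C$, so $d(\sigma(j),S)\le\cost(S)$ and the first inequality of \eqref{eq:merge} yields $\cost(\phi)\le\cost(\sigma)+\cost(S)$. In both cases \eqref{eq:sigma} finishes the proof.
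\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:any} to the set $S\in\LL$ returned by the vanilla $\rho$-approximation. The vanilla optimum is at most $\tau^*$, so $\cost(S)\le\rho\tau^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Open all of $\F$ and output $\sigma$. The claim is \eqref{eq:sigma}.
\end{proof}

\section{Adding the Centroid Constraint}

If the locations of $S$ are far enough apart, merging enforces the CC by itself. Well-separated locations are also used for this purpose in \cite{BCDST}. We obtain them by stopping the farthest-point rule of Gonzalez~\cite{Gon} early.

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
Compute $x$ as in Algorithm~\ref{alg}, and let $R=\cost(x)\le\tau^*$. Start with one arbitrary point in $S$. While $|S|<k$ and $\cost(S)>2R$, add to $S$ a point farthest from it. Then finish Algorithm~\ref{alg} with this $S$.

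We claim that $\cost(S)\le2\tau^*$. This is clear if $\cost(S)\le2R$. Otherwise $|S|=k$. The farthest distance never increases during the process, so $S$ and a point farthest from it form $k+1$ points at pairwise distance at least $\cost(S)$. Two of them lie within $\tau^*$ of the same location of an optimal solution, which proves the claim. Theorem~\ref{thm:any} now gives the SPC bound and $\cost(\phi)\le3\tau^*$.

Distinct members of $S$ are more than $2R$ apart. For $j\in S$, the location $\sigma(j)$ is within $R$ of $j$ by \eqref{eq:sigma}, and hence more than $R$ away from every other member of $S$. Thus $\phi(j)=\kappa(\sigma(j))=j$.
\end{proof}

\appendix
\section{Additional Details}\label{app}

\paragraph{Sampling in worst-case polynomial time.}
The proofs above use only two properties of $\sigma$, namely \eqref{eq:round} and $\cost(\sigma)\le\cost(x)$. We show that both can be achieved with a fixed, polynomial number of fair coin flips.

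Add blank tickets, held by nobody, until the number of tickets is the least power of two that is at least $N|\F|$. A draw now takes a fixed number of flips, and it lands in $B_j$ with probability at least $1/(2|\F|)$. Make exactly $T=2|\F|\lceil\log_2(N(N+1))\rceil$ draws. The probability $\varepsilon$ that a given point holds none of the drawn tickets is the same for all points, and
\[
\varepsilon\le e^{-T/(2|\F|)}\le\frac1{N(N+1)}.
\]
Such a point is sent to a default location, chosen as follows. Group together the points that have the same vector $(x_{i,j})_{i\in\F}$. For a group $G$ with common vector $y$, the default is a location $i$ with $y_i>0$ that minimizes $\sum_{j\in G}d(i,j)^p$. If $p=\infty$, any $i$ with $y_i>0$ will do.

Each group is thus sent to its default with probability $\varepsilon$, and otherwise to a location distributed as $y$. A minimum is at most an average, so $\cost(\sigma)\le\cost(x)$ for $p<\infty$. The same holds for $p=\infty$, because the group always goes to a location in the support of $y$.

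Points in the same group are never separated. If $j$ and $j'$ are in different groups, then $D:=|B_j\triangle B_{j'}|\ge1$ and $|B_j\cup B_{j'}|\ge N+1$. They can be separated only if no draw lands in $B_j\cup B_{j'}$, or if the first draw that does lies in $B_j\triangle B_{j'}$. Therefore
\[
\Pr[\sigma(j)\ne\sigma(j')]\le\frac1{N(N+1)}+\frac D{N+1}\le\frac DN,
\]
which is \eqref{eq:round}. \qed

\paragraph{The original algorithm.}
Algorithm~1 of \cite{BCDST} first computes the vanilla set $S$. It then solves our LP with $\F$ replaced by $S$; for $p=\infty$ it uses the radius $\alpha\tau^*$ plus the cost of the vanilla solution. Our proof covers this algorithm too.

The merging step, applied to $\phi^*$ in place of $\sigma$, shows that $\kappa\circ\phi^*$ satisfies the SPCs and has cost at most $\alpha\tau^*+\cost(S)$. By the first display in the proof of Theorem~\ref{thm:any}, its marginals are a feasible solution of that LP, with the same cost. The algorithm rounds by the method of \cite{KT}: it repeatedly draws a uniform location $i$ and a uniform $\theta\in(0,1]$, and sends to $i$ every unassigned $j$ with $\theta\le x_{i,j}$. This is the procedure of Lemma~\ref{lem:round} with the ticket $(i,\lceil N\theta\rceil)$. Hence its output also has the guarantees of Theorem~\ref{thm:main}. \qed

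\end{document}
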